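# Hermite Jackknife: Optimal Use of Refits and Influence Functions for Debiasing Smooth Functionals of a Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling removes the bias of a plug-in estimator by refitting, and Orthogonal Bootstrap showed that an influence function can replace many Monte Carlo replications. We determine how much accuracy a given number of refits and influence functions can buy. The target is an $s$-smooth black-box functional ($s>1$) of the mean of an input with effective dimension $d\le n$. A fit that returns derivatives up to order $r$ is charged $r+1$. Under moment conditions, and in models containing a regular $d$-dimensional subfamily, the minimax error with a fixed total budget $K$ is of order
$$n^{-1/2}+(d/n)^{\min(K,\,s/2)}.$$
Efficient estimation is possible exactly when the second term is $o(n^{-1/2})$. The lower bound covers all adaptive randomized procedures. A new estimator, the **Hermite Jackknife**, attains it for every division of the budget between refits and derivatives. For analytic functionals and $d\le n/\log^9n$, the budget needed for efficiency is of order $\log n/\log(n/d)$.

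## 1 Introduction

A performance measure computed from an estimated input distribution inherits two errors from the data. One is a fluctuation of order $n^{-1/2}$. The other is a bias of order $d/n$, where $d$ is the effective dimension of the input. Once $d$ exceeds $\sqrt n$, the bias can dominate and must be removed before uncertainty is quantified. General methods for doing so evaluate the performance measure repeatedly, and each evaluation may require retraining a model.

Liu, Blanchet, Ying and Lu (2024) reduced this cost with Orthogonal Bootstrap. By using the influence function as a control variate, they cut the required number of replications from $\Omega(n)$ to $O(1)$. Their result compares two ways of simulating one particular correction. It raises two more basic questions. What is the smallest error that *any* method can reach with a given number of fits? And how many refits is an influence function worth?

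We answer both questions for smooth functionals of a mean. Each refit removes one power of $d/n$. Each influence function removes one more, as does each further order of derivative, until the statistical limit is reached. In the worst case no procedure does better.

The estimator comes from making the sample size differentiable. The jackknife fits at several sample sizes and extrapolates to an infinite sample. We replace a subsample by weights that taper smoothly to zero. The fit then becomes a smooth function of the inverse sample size, and the influence function gives its slope. Values and derivatives enter a single Hermite interpolation on equal terms.

The difficulty in the lower bound is that derivatives are very informative. A functional that is hard to evaluate at the true mean must be built around that mean, and its gradient then points to it. We hide the mean behind a random polynomial whose derivatives are bounded independently of the dimension.

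### 1.1 Related Work

With unlimited computation, the rate $n^{-1/2}+(d/n)^{s/2}$ is known to be optimal (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023; see also Nemirovski, 2000). Three families of bias corrections have been studied in this connection (Jiao and Han, 2020).

The iterated bootstrap (Hall and Martin, 1988) requires nested expectations. Taylor estimators and higher-order influence functions (Robins et al., 2008; Zhou, Li and Zhang, 2021; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026) require high derivatives. In the bound of Koltchinskii and Li, derivatives up to order $r$ leave a remainder $(d/n)^{(r+1)/2}$. Given enough smoothness, we obtain $(d/n)^{r+1}$ from the same derivatives. Their framework also allows base estimators other than means, which ours does not.

The closest family is the generalized jackknife (Schucany, Gray and Owen, 1971). Koltchinskii (2022) analyzed it for Gaussian covariance operators, combining about $s$ plug-in estimators and obtaining efficiency by averaging each over all subsamples. When no derivatives are used, our estimator is a weighted version of this classical extrapolation. It is efficient with $\lceil s/2\rceil$ evaluations in total. Tapered jackknife weights appear, for a different purpose, in Künsch (1989).

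Work on inference with few model runs (Lam, 2022; He and Lam, 2024; He, Lam and Yan, 2026) concerns interval length and coverage when the bias is negligible to first order. We know of no earlier result giving the minimax error in the present setting as a function of the number and order of the fits.

Our lower bound borrows the spiked tensor model of Richard and Montanari (2014), and the Gaussian conditioning argument of average-case complexity (Traub, Wasilkowski and Woźniakowski, 1988). Quadratically spaced nodes, which we use when the budget grows, are a known way to stabilize extrapolation (Low, Kliuchnikov and Wiebe, 2019).

### 1.2 Contribution

Under Assumptions 2.1 and 2.2 below, which say that the model has dimension $d$, we prove the following.

- We find the minimax error for every fixed budget. The lower bound allows arbitrary adaptive queries and exact derivative tensors. The upper bound uses only nonnegative reweightings of the data, fixed in advance.
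- We find the exact threshold for efficient estimation. For sufficiently smooth functionals, $B$ fits with influence functions suffice if and only if $d=o(n^{1-1/(4B)})$. Without influence functions the threshold is $d=o(n^{1-1/(2B)})$.
- For analytic functionals and $d\le n/\log^9n$, we show that a budget of order $\log n/\log(n/d)$ is necessary and sufficient for efficiency.

### 1.3 Organization of the Paper

Section 2 defines the estimator and states the minimax theorem. Section 3 treats efficiency, and Section 4 gives examples. Complete proofs are in the appendix.

### 1.4 Notation

The data $X_1,\dots,X_n$ are i.i.d. from a distribution $F$ on a separable Banach space $E$, with mean $\mu=\mu(F)$. We write $Y_i=X_i-\mu$, and $\bar X_m$ for the mean of the first $m$ observations. The integer $d$ lies in $[1,n]$, and $\delta=d/n$.

Multilinear forms and Fréchet derivatives carry the operator norm, and $M[x^k]=M[x,\dots,x]$. The Euclidean norm is $|\cdot|$. For real or $E$-valued $Z$ we put $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. Constants $c,C$ may change from line to line and never depend on $n$, $d$ or $E$.

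## 2 Debiasing via Hermite Jackknife

The performance measure is $\theta=\phi(F)=h(\mu(F))$. Kernel mean embeddings are the case where $X_i$ is the feature vector of an observation. The influence function at $F$ is $\mathcal I(x)=h'(\mu)[x-\mu]$. We put $\sigma^2=\mathbb E\,\mathcal I(X_1)^2$ and $\bar{\mathcal I}=n^{-1}\sum_i\mathcal I(X_i)$.

A **fit of order $r$** at $x\in E$ returns $h(x),h'(x),\dots,h^{(r)}(x)$ and costs $r+1$. A plain refit thus costs 1, and a fit with its influence function costs 2.

A **procedure of budget $K$** knows the model, sees the data and an independent random seed, and learns about $h$ only through fits. It chooses each point and each order as a measurable function of what it has seen. Its total cost never exceeds $K$.

To define our procedure, call $\omega\in C^\infty([0,\infty))$ a *taper* if it is nonnegative, has integral one, and has compact support in $[0,1)$. For $t\ge1$ define probability weights and a curve of fits by
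$$w_i(t)=\int_{(i-1)/n}^{i/n}t\,\omega(tu)\,du,\qquad H(t)=h\Big(\sum_{i=1}^nw_i(t)X_i\Big).$$
The fit $H(t)$ uses at most $\lceil n/t\rceil$ observations, so $t=0$ would correspond to infinitely many. If $\mathcal I_t$ is the influence function at the weighted sample, then $H'(t)=\sum_iw_i'(t)\,\mathcal I_t(X_i)$.

---

**Algorithm 1: Debiasing via Hermite Jackknife**

**Input:** the data and a *design*, consisting of a taper $\omega$, nodes $1=t_1<\dots<t_B$, and orders $r_1,\dots,r_B$. Put $K=\sum_b(r_b+1)$.

1. For each $b$, make a fit of order $r_b$ at $\sum_iw_i(t_b)X_i$.
2. Obtain $H(t_b),\dots,H^{(r_b)}(t_b)$ by the chain rule.
3. Find the polynomial of degree less than $K$ that matches these $K$ numbers.

**Output:** $\hat\theta$, the value of this polynomial at $t=0$.

---

### 2.1 Provable Optimality of Hermite Jackknife

Fix $s>1$ and put $p=\lceil s\rceil-1$. Let $\mathcal H_s$ consist of the $p$ times differentiable functionals on $E$ such that, for all $x,y$,
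$$\|h^{(j)}(x)\|\le1\quad(1\le j\le p),\qquad\|h^{(p)}(x)-h^{(p)}(y)\|\le\|x-y\|^{s-p}.$$
For this class, fits have order at most $p$. Let $\mathcal P$ be a set of input distributions.

**Assumption 2.1** (Dimension at most $d$). There is $L\ge1$ such that every $F\in\mathcal P$ satisfies:

(a) $\|M[Y_1^k]\|_2\le(Lk)^kd^{k-1}$ for every $k\ge1$ and every $k$-linear form $M$ of norm at most one;

(b) $\|\bar X_m-\mu\|_q\le Lq\sqrt{d/m}$ for all $q\ge1$ and $d\le m\le n$.

**Assumption 2.2** (Dimension at least $d$). There are a linear map $A:E\to\mathbb R^d$ of norm at most one and distributions $F_v\in\mathcal P$, indexed by $v\in\mathbb R^d$ with $|v|\le1/2$, such that
$$A\mu(F_v)=v,\qquad\mathrm{KL}(F_v\,\|\,F_0)\le|v|^2.$$

Section 4 gives standard models that satisfy both assumptions.

**Theorem 2.3.** *Fix $s>1$ and $K\ge1$, and let $1\le d\le n$.*

*(i) Under Assumption 2.1, Algorithm 1 with any design of budget $K$ satisfies*
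$$\sup_{h\in\mathcal H_s,\,F\in\mathcal P}\|\hat\theta-\theta\|_2\le C\Big(n^{-1/2}+(d/n)^{\min(K,s/2)}\Big),$$
*where $C$ depends only on $s$, $L$ and the design.*

*(ii) Under Assumption 2.2, every procedure of budget $K$ satisfies*
$$\sup_{h\in\mathcal H_s,\,F\in\mathcal P}\|\hat\theta-\theta\|_2\ge c\Big(n^{-1/2}+(d/n)^{\min(K,s/2)}\Big),$$
*where $c>0$ depends only on $s$ and $K$.*

The proof is in Sections B.1 and B.4. The idea is as follows.

**Informal Proof.** The weights satisfy $\sum_iw_i(t)^k\approx(t/n)^{k-1}\int\omega^k$ for every $k$. Hence $\mathbb EH(t)$ is close to a polynomial in $t\delta$ with constant term $\theta$, and matching $K$ numbers cancels the powers $1,\dots,K-1$.

Conversely, consider a radial functional $f(|x-\mu|^2)$. A fit of order $r$ reveals $r+1$ numbers about $f$. If $\mu$ is hidden, all of them are taken at arguments of size at least $c\delta$. Then $K$ such numbers leave $f(0)$ uncertain by about $\delta^K$. $\square$

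**Remark 2.4.** Orthogonal Bootstrap with $B$ replications has budget $B+2$. Its conditional mean given the data is the ideal bootstrap estimator, so its bias does not depend on $B$. For $h(x)=|x|^4$ and $F=N(0,I_d)$ this bias is asymptotic to $-2\delta^2$ as $d\to\infty$. On $\mathcal H_s$ with $s\ge2B+4$, the same number of refits and one influence function, taken at a tapered sample, give error $O(n^{-1/2}+\delta^{B+2})$.

## 3 Efficient Estimation via Hermite Jackknife

Now let $d$, $E$ and $\mathcal P$ vary with $n$, with $L$ fixed. A procedure is **efficient** over a class of pairs $(h,F)$ if
$$\sqrt n\,(\hat\theta-\theta-\bar{\mathcal I})\to0$$
in probability, uniformly over the class.

Extrapolation usually inflates the variance. A suitable taper avoids this without any extra fit. Let $\chi\ge0$ be smooth, compactly supported in $(0,1)$, of integral one, and close to the constant 1 in $L^2(0,1)$. With $r=r_1$, take
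$$\omega=\chi\ \text{ if }r=0,\qquad\omega(u)=r\int_u^\infty\frac{(z-u)^{r-1}}{z^r}\,\chi(z)\,dz\ \text{ if }r\ge1.\tag{1}$$
Place the other nodes at $t_b=\kappa b$, $b\ge2$, with $\kappa$ large.

**Theorem 3.1.** *Fix $s>1$ and $K\ge1$, and suppose Assumptions 2.1 and 2.2 hold. A procedure of budget $K$ that is efficient over $\mathcal H_s\times\mathcal P$ exists if and only if*
$$\sqrt n\,(d/n)^{\min(K,s/2)}\to0.\tag{2}$$
*Under (2), Algorithm 1 with taper (1) is efficient for any prescribed orders $r_b\le p$ of total cost $K$, provided $\chi\to1$ in $L^2(0,1)$ and $\kappa\to\infty$ slowly enough.*

Every fit except the first then uses only $o(n)$ observations. For $s\ge2K$ the thresholds are as follows.

| Computation allowed | Efficiency is possible exactly when |
|---|---|
| One plain fit | $d=o(n^{1/2})$ |
| One fit with its influence function | $d=o(n^{3/4})$ |
| $B$ plain fits | $d=o(n^{1-1/(2B)})$ |
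| $B$ fits with influence functions | $d=o(n^{1-1/(4B)})$ |
| One fit of order $r$ | $d=o(n^{1-1/(2r+2)})$ |

In the second row the taper approaches $\log(1/u)$, the profile of exponential weights. In this limit the estimator fits once on an exponentially reweighted sample, then takes one influence-function step back to the empirical distribution. Orthogonal Bootstrap linearizes in the opposite direction.

**Remark 3.2** (Confidence intervals). In addition to (2), suppose that some $r_b\ge1$, that $\sigma$ is bounded away from zero, and that $\|M[Y_1]\|_4$ is uniformly bounded over linear forms of norm one. Let $\hat\sigma^2$ be the sample variance of $\mathcal I_{t_b}(X_i)$ over the observations beyond the support of the taper. These are independent of the fit, and their number tends to infinity if the design varies slowly. The fitted derivative converges to $h'(\mu)$ in norm, in probability, so Chebyshev's inequality gives $\hat\sigma-\sigma\to0$ in probability. By Lyapunov's theorem, $\hat\theta\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$.

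When $d=n^{1-o(1)}$, the budget must grow. Let $\mathcal A$ be the class of pairs $(h,F)$ with $F\in\mathcal P$, $h$ smooth, and
$$\|h^{(j)}(x)\|\le j!\qquad\text{for all }j\ge1\text{ and }\|x-\mu(F)\|\le1.$$

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold and $d\le n/\log^9n$. There is a procedure, efficient over $\mathcal A$, that makes*
$$K=\left\lceil\frac{\log n}{2\log\big(n/(d\log^8n)\big)}\right\rceil$$
*plain fits on nested subsamples. For an absolute constant $C_1$, no procedure with budget*
$$1\le K\le\frac{\log n}{2\log(C_1n/d)}$$
*is efficient over $\mathcal A$.*

Both bounds are of order $\log n/\log(n/d)$. The two theorems of this section are proved in Sections B.2–B.4.

## 4 Examples

**Proposition 4.1.** *Assumptions 2.1 and 2.2 hold with an absolute constant $L$ in each of the following models.*

1. *Bounded features. $E$ is a Hilbert space of dimension at least $d$. The model consists of all laws with $\|X\|^2\le d$ and covariance operator of norm at most one.*
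2. *Gaussian shift. $E=\mathbb R^d$ and $\mathcal P=\{N(v,I_d):v\in\mathbb R^d\}$.*
3. *Second-moment matrices. $E$ is the space of symmetric matrices of size $d+1$ with the operator norm. The model consists of the laws of $X=ZZ^\top$, where $\mathbb E\exp(\langle Z,e\rangle^2/9)\le2$ for every unit vector $e$.*

The proof is in Section B.5. The first model contains the embeddings by kernels with $k(x,x)\le d$, when the covariance has norm at most one.

The third model covers entries of a precision matrix and least-squares coefficients, without assuming that a linear model holds. When the relevant matrix has eigenvalues bounded away from zero, these functionals satisfy the derivative bounds defining $\mathcal A$, after $h$ and the norm are rescaled by constants. The upper bound in Theorem 3.3 uses no smoothness outside the ball around $\mu$, so it applies to them.

## 5 Conclusion and Discussion

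For black-box debiasing of a smooth functional of a mean, one number determines the optimal rate: the count of fits plus the sum of their orders. Adaptivity, randomization and full derivative tensors do not improve on $K$ numbers read along one fixed curve. As far as rates are concerned, one should use whichever of a refit and a further derivative is cheaper.

The lower bounds are worst-case statements, and a functional with known structure may be easier. The constants in Theorem 2.3 depend on the design, and we have not studied finite-sample performance. We have also not determined what an influence function is worth when it must be taken at the unweighted sample, or what budget analytic functionals need when $d$ is proportional to $n$.

## Organization of the Appendix

Section A bounds the moments of multilinear forms in weighted means. Sections B.1–B.3 prove the upper bounds, Section B.4 proves the lower bounds, and Section B.5 verifies the assumptions in the examples.

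## A Preliminaries

Assumption 2.1 is in force throughout this section, and $M$ is a $j$-linear form of norm at most one.

**Lemma A.1.** *Let $d\le m\le n$. For $\nu=1,\dots,j$ let $\xi_\nu=m^{-1}\sum_{i\le m}a_{\nu i}Y_i$, with deterministic $|a_{\nu i}|\le1$. Then*
$$\|\xi_\nu\|_q\le2Lq\sqrt{d/m},\qquad\big(\operatorname{Var}M[\xi_1,\dots,\xi_j]\big)^{1/2}\le(8Lj)^jm^{-1/2}(d/m)^{(j-1)/2}.$$

*Proof.* By convexity it suffices to prove the first bound for $a_{\nu i}=\pm1$. Then $m\xi_\nu$ is a difference of two sums over subsets. Each is a conditional expectation of $\sum_{i\le m}Y_i$, so Jensen's inequality and Assumption 2.1(b) give the bound.

Let $U=M[\xi_1,\dots,\xi_j]$, and let $U_i$ be the same expression with $Y_i$ replaced by zero. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2$.

Expand $U-U_i$ into $2^j-1$ terms according to which arguments contain $Y_i$. Consider a term with $k\ge1$ such arguments. Apply Assumption 2.1(a) conditionally on the other observations, and then Hölder's inequality and the first bound with $q=2j$. The $L^2$ norm of the term is at most
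$$m^{-k}(Lk)^kd^{k-1}\big(4Lj\sqrt{d/m}\big)^{j-k}\le(4Lj)^jm^{-1}(d/m)^{(j-1)/2}.$$
Summing over the terms and then over $i$ proves the claim. $\square$

**Lemma A.2.** *For deterministic weights $w_i$ and $\xi=\sum_iw_iY_i$,*
$$\mathbb EM[\xi^j]=\sum_\pi\gamma_\pi\,d^{\,j-|\pi|}S_\pi(w),\qquad S_\pi(w)=\sum_{(i_\beta)\ \mathrm{distinct}}\ \prod_{\beta\in\pi}w_{i_\beta}^{|\beta|}.$$
*Here $\pi$ ranges over partitions of $\{1,\dots,j\}$ without singletons, and $|\pi|$ is the number of blocks. The coefficients $\gamma_\pi$ do not depend on $w$, and $|\gamma_\pi|\le(Lj)^j$.*

*Proof.* Expand $M[\xi^j]$ and group index tuples by their pattern of equalities. A singleton block makes the expectation zero. Integrating out a block of size $k$ leaves a multilinear form in the other arguments. By Assumption 2.1(a), this multiplies the bound on the norm by at most $(Lk)^kd^{k-1}$. Integrate out the blocks in turn. $\square$

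## B Proof of Main Results

### B.1 Expansion of the Estimator

For a function $G$ of $t$, let $\Lambda G$ be the value at zero of its Hermite interpolant for the given nodes and orders. This is a fixed linear combination of the numbers $G^{(k)}(t_b)$, $k\le r_b$. We have $\hat\theta=\Lambda H$ and
$$\Lambda1=1,\qquad\Lambda t^a=0\quad(1\le a<K).\tag{3}$$

**Proposition B.1.** *Under Assumption 2.1, uniformly over $\mathcal H_s\times\mathcal P$,*
$$\Big\|\hat\theta-\theta-\sum_i(\Lambda w_i)\,\mathcal I(X_i)\Big\|_2\le C\big(\sqrt{\delta/n}+\delta^K+\delta^{s/2}\big),$$
*where $C$ depends only on $s$, $L$ and the design.*

*Proof.* In this proof, an $O(\cdot)$ bound on a function of $t$ also applies to its first $p$ derivatives, uniformly on $[1,t_B]$. Put $g(t,u)=t\omega(tu)$. Since $g$ is smooth,
$$nw_i(t)=g(t,i/n)+O(1/n).\tag{4}$$
Let $\xi(t)=\sum_iw_i(t)Y_i$ and $M_j=h^{(j)}(\mu)/j!$. The weights sum to one, so Taylor's theorem gives
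$$H(t)=\theta+\sum_{j=1}^pM_j[\xi(t)^j]+R(\xi(t)),\qquad\|R^{(k)}(x)\|\le\|x\|^{s-k}\quad(0\le k\le p).$$
Apply $\Lambda$. The term $j=1$ is $\sum_i(\Lambda w_i)\mathcal I(X_i)$. We bound the other terms.

*Remainder.* By the chain rule, $|\Lambda R(\xi(\cdot))|\le C\max_{b,\,k\le p}\|\xi^{(k)}(t_b)\|^s$. By (4) and Lemma A.1, its $L^2$ norm is at most $C\delta^{s/2}$.

*Fluctuations.* For $j\ge2$, the variable $\Lambda M_j[\xi(\cdot)^j]$ is a fixed linear combination of terms $M_j[\xi^{(k_1)}(t_b),\dots,\xi^{(k_j)}(t_b)]$. By (4) and Lemma A.1, its standard deviation is at most $C\sqrt{\delta/n}$.

*Means.* By (4) and a Riemann sum,
$$\sum_iw_i(t)^k=n^{1-k}\Big(\int_0^1g(t,u)^k\,du+O(1/n)\Big)=(t/n)^{k-1}\int\omega^k+O(n^{-k}).$$
Dropping the distinctness condition in $S_\pi$ adds $O(n^{|\pi|-1})$ terms, each $O(n^{-j})$. Hence, with $a=j-|\pi|\ge1$,
$$d^{\,a}S_\pi(w(t))=(\delta t)^a\prod_{\beta\in\pi}\int\omega^{|\beta|}+O(\delta^a/n).$$
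By (3), $\Lambda$ annihilates the main term unless $a\ge K$. Lemma A.2 therefore gives
$$|\mathbb E\,\Lambda M_j[\xi(\cdot)^j]|\le C(\delta^K+\delta/n).\qquad\square$$

**Proof of Theorem 2.3(i).** By (4), $|\Lambda w_i|\le C/n$. By Assumption 2.1(a), $\sigma\le L$. The linear term in Proposition B.1 thus has $L^2$ norm at most $Cn^{-1/2}$. $\square$

### B.2 Removing the Variance Inflation

By (4),
$$n\Big\|\sum_i(\Lambda w_i)\mathcal I(X_i)-\bar{\mathcal I}\Big\|_2^2=\sigma^2\big(\Delta+O(1/n)\big),\qquad\Delta=\int_0^1\big(\Lambda g(\cdot,u)-1\big)^2du.\tag{5}$$

**Lemma B.2.** *Formula (1) defines a taper. With $t_b=\kappa b$ for $b\ge2$, the function $u\mapsto\Lambda g(\cdot,u)$ converges to $\chi$ in $L^2(0,1)$ as $\kappa\to\infty$.*

*Proof.* The function $\omega$ is nonnegative and has compact support in $[0,1)$. It is smooth because $\chi$ vanishes near zero. Fubini's theorem gives $\int\omega=\int\chi=1$.

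Put $D_k(u)=(-u)^k\omega^{(k)}(u)/k!$ and $D_{-1}=0$. Differentiating (1) $r$ times gives $D_r=\chi$. Also
$$\frac{(-1)^k}{k!}\,\partial_t^kg(1,u)=D_k(u)-D_{k-1}(u).$$
Let $T(t,u)$ be the Taylor polynomial of $g(\cdot,u)$ of degree $r$ at $t=1$. Summing the last display over $0\le k\le r$ gives $T(0,u)=\chi(u)$. This proves the lemma when $B=1$.

For $B\ge2$, let $\Lambda'$ denote extrapolation from $t_2,\dots,t_B$ alone, and put $V=(g-T)/(t-1)^{r+1}$. The Hermite interpolant of $g$ equals $T$ plus $(t-1)^{r+1}$ times the interpolant of $V$ at those nodes. Hence
$$\Lambda g=\chi+(-1)^{r+1}\Lambda'V.$$
By rescaling $t$, we see that $\Lambda'V$ is a linear combination of the functions $\kappa^k\partial_t^kV(\kappa b,\cdot)$, with coefficients independent of $\kappa$. For $t\ge1$,
$$\|\partial_t^kg(t,\cdot)\|_{L^2}\le Ct^{1/2-k},\qquad\|\partial_t^kT(t,\cdot)\|_{L^2}\le Ct^{r-k}.$$
The first bound holds because $\partial_t^kg(t,u)$ is $t^{1-k}$ times a fixed compactly supported function of $tu$. Leibniz's rule now gives
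$$\|\Lambda'V\|_{L^2}\le C(\kappa^{1/2}+\kappa^r)\kappa^{-r-1}\to0.\qquad\square$$

**Proof of sufficiency in Theorem 3.1.** Condition (2) implies $\delta\to0$. For each fixed design, Proposition B.1 and (5) give
$$\limsup_n\ \sup_{h,F}\ \sqrt n\,\|\hat\theta-\theta-\bar{\mathcal I}\|_2\le L\sqrt\Delta.$$
By Lemma B.2, choosing first $\chi$ and then $\kappa$ gives a sequence of designs with the prescribed orders and $\Delta\to0$. Moving along this sequence slowly enough as $n$ grows gives efficiency. $\square$

### B.3 Analytic Functionals

**Proof of the upper bound in Theorem 3.3.** Put $\ell=\log n$ and let $n$ be large. Then
$$K\le\ell,\qquad\delta\le\ell^{-9},\qquad(\ell^8\delta)^K\le n^{-1/2}.\tag{6}$$
Let $m_0=n$ and $m_b=\lfloor n/(\ell b^2)\rfloor$ for $1\le b<K$. Put $t_b=n/m_b$, so that $t_b\le2\ell^3$ and $m_b\ge d$. Define
$$\hat\theta=\sum_{b=0}^{K-1}c_b\,h(\bar X_{m_b}),\qquad c_b=\prod_{b'\ne b}(1-t_b/t_{b'})^{-1}.$$
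These are the Lagrange coefficients at zero. Thus $\sum_bc_b=1$, and $\sum_bc_bt_b^a=0$ for $1\le a<K$.

*Coefficients.* The sine product gives $\prod_{k\ge1,\,k\ne b}|1-b^2/k^2|=1/2$. Deleting the factors with $k\ge K$ can only increase the product. Rounding the sample sizes changes each remaining factor by a relative amount $O(\ell^6/n)$. Including the factor from $t_0=1$, we get $|c_b|\le3/t_b$ for $b\ge1$. Therefore
$$\sum_{b\ge1}|c_b|\sqrt{t_b}=O(\ell^{-1/2}\log\ell)\to0,\qquad c_0\to1.\tag{7}$$

*Remainder.* Let $\xi_b=\bar X_{m_b}-\mu$. By Markov's inequality, all $\|\xi_b\|\le1$ with probability $1-O(\ell^4\delta)$. On this event,
$$\Big|h(\bar X_{m_b})-\theta-\sum_{1\le j<2K}M_j[\xi_b^j]\Big|\le\|\xi_b\|^{2K},\qquad\|M_j\|\le1.$$
By Assumption 2.1(b) and (6), $\mathbb E\|\xi_b\|^{2K}\le(C\ell^5\delta)^K=o(n^{-1/2})$. By (7), the combined remainder is negligible.

*Linear terms and fluctuations.* By (7), the combined terms with $j=1$ differ from $\bar{\mathcal I}$ by $o(n^{-1/2})$ in $L^2$. By Lemma A.1, the terms with $j\ge2$ in fit $b$ have total standard deviation at most
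$$m_b^{-1/2}\sum_{j\ge2}(16L\ell)^j(2\ell^{-6})^{(j-1)/2}=O(\ell^{-1}m_b^{-1/2}).$$
By (7), their combination has standard deviation $o(n^{-1/2})$.

*Means.* Apply Lemma A.2 with equal weights and put $a=j-|\pi|$. Then
$$d^{\,a}S_\pi=(\delta t_b)^a\big(1+O(\ell^5/n)\big).$$
Since $\pi$ has no singletons, $j\le2a$. There are at most $j^j$ partitions of $j$ elements, and $j\le2\ell$. So the sum of $|\gamma_\pi|$ over all pairs $(j,\pi)$ with a given $a$ is at most $(C\ell^4)^a$. The main terms with $a<K$ cancel. The combined mean is therefore at most
$$C\sum_{a\ge K}(C\ell^7\delta)^a+C\ell^5/n$$
in absolute value, which is $o(n^{-1/2})$ by (6). $\square$

### B.4 Lower Bounds

**Proposition B.3.** *Suppose Assumption 2.2 holds, $K\ge1$ and $d\ge200+16\log K$. Fix a procedure of budget $K$. Let $\mathrm{Err}$ denote either $\hat\theta-\theta$ or $\hat\theta-\theta-\bar{\mathcal I}$. Each of the following events has probability at least $2/5$ for some pair $(h,F)$ in the class indicated:*

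1. *$|\mathrm{Err}|\ge(\delta/C_1)^K$, in $\mathcal A$;*
2. *$|\mathrm{Err}|\ge c_s(\delta/C_1)^K$, in $\mathcal H_s\times\mathcal P$;*
3. *$|\mathrm{Err}|\ge c_s\delta^{s/2}$, in $\mathcal H_s\times\mathcal P$.*

*Here $C_1\ge e$ is absolute and $c_s>0$ depends only on $s$.*

*Proof.* **Step 1: a random instance.** Let $\eta=1/32$. Draw $v$ uniformly from $\{\pm\eta/\sqrt n\}^d$, and draw the data from $F_v$. The length $\rho=|v|=\eta\sqrt\delta$ is deterministic.

Independently, draw standard normal coefficients $\alpha_0,\dots,\alpha_K$ and put $f(z)=\sum_j\alpha_jz^j$. For $a\ge0$ and $k\ge1$ with $a+k\le K$, draw independent $k$-tensors $J_{a,k}$ on $\mathbb R^d$ with independent standard normal entries. With $\lambda=4^{-K-1}$, define on $\mathbb R^d$
$$G(x)=\lambda f(|x-v|^2)+d^{-1/2}\sum_{a,k}|x|^{2a}J_{a,k}[x^k].$$

The unit sphere has a $1/(2k)$-net with at most $(5k)^d$ points. The norm of a $k$-tensor is at most twice its largest absolute value on $k$-tuples from this net. The bound on the maximum of finitely many Gaussians then gives $\mathbb E\|J_{a,k}\|\le Ck\sqrt d$.

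Next, for a $k$-linear form $M$, the $j$th derivative of $x\mapsto M[x^k]$ has norm at most $j!\,4^k\|M\|$ on $|x|\le3$. Consequently, for $|x|\le2$ and all $j\ge0$,
$$\|G^{(j)}(x)\|\le j!\,\Gamma,\qquad\Gamma=16^K\Big(\sum_j|\alpha_j|+d^{-1/2}\sum_{a,k}\|J_{a,k}\|\Big).$$
By Markov's inequality, $\Gamma\le C_0^K$ with probability at least $0.9$, for an absolute $C_0$.

Fix a smooth $\psi$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. The derivatives of $x\mapsto\psi(|x|^2)$ have bounds independent of $d$. For claims 1 and 2 respectively, take
$$h(x)=C_0^{-K}G(Ax),\qquad h(x)=c_sC_0^{-K}\psi(|Ax|^2)\,G(Ax).$$
When $\Gamma\le C_0^K$, the first gives a pair in $\mathcal A$. For small $c_s$, the second has derivatives of orders $1,\dots,p+1$ bounded by $1/2$, so it lies in $\mathcal H_s$.

**Step 2: the functional does not locate the mean.** Since $|x-v|^2=|x|^2-2\langle v,x\rangle+\rho^2$, we can write
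$$f(|x-v|^2)=\sum_{a+k\le K}c_{a,k}|x|^{2a}\langle v,x\rangle^k,$$
where the coefficients depend on $\alpha$ but not on $v$. They satisfy $\sum|c_{a,k}|\le\sum_j4^j|\alpha_j|$, so $\lambda^2\,\mathbb E\sum c_{a,k}^2\le1$. For $k\ge1$ put
$$T_{a,k}=\lambda\sqrt d\,c_{a,k}\,v^{\otimes k}+J_{a,k}.$$
The entire function $G$ is determined by $\alpha$ and the tensors $T_{a,k}$. Let $\Xi$ consist of these, the data and the seed. Every query is then a function of $\Xi$.

Mutual information is at most the average KL divergence to any fixed reference law. Take as reference the law in which the data come from $F_0$ and the tensors are pure noise. This gives
$$I(v;\Xi)\le n\rho^2+\frac{\lambda^2d}2\,\mathbb E\sum_{a\ge0,\,k\ge1}c_{a,k}^2\rho^{2k}\le2\eta^2d.$$

If a ball of radius $\rho/2$ contains two cube points $v$ and $v'$, then $\langle v,v'\rangle\ge\rho^2/2$. By Hoeffding's inequality, each such ball has prior probability at most $e^{-d/8}$. A union of $K$ such balls has prior probability at most $e^{-d/16}$.

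Fano's inequality states that an event of probability at most $p_0$ under the product of the marginals has probability at most $(I+\log2)/\log(1/p_0)$ under the joint law. Here that bound is at most $32\eta^2+16(\log2)/d<0.1$. We conclude:

> $(\ast)$ Any $K$ points of $\mathbb R^d$ that are functions of $\Xi$ all lie at distance greater than $\rho/2$ from $v$, with probability at least $0.9$.

**Step 3: the fits do not determine $f(0)$.** Now condition on $v$, the tensors $J_{a,k}$, the data and the seed. The vector $\alpha$ is still standard normal.

The answer to a fit of order $r_b$ at $x_b$ is determined by the conditioning variables and the numbers
$$f(z_b),\dots,f^{(r_b)}(z_b),\qquad z_b=|Ax_b-v|^2.$$
Condition on these numbers too, one fit at a time. They are linear functionals of $\alpha$, and the choice of functionals is determined by what has already been conditioned on. By induction, the final conditional law of $\alpha$ is Gaussian, with covariance equal to the orthogonal projection onto their common kernel.

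That kernel contains the coefficient vector of
$$Q(z)=\prod_b(z-z_b)^{r_b+1},$$
which has degree at most $K$. The Euclidean norm of this vector is at most $\prod_b(1+z_b)^{r_b+1}$. So the conditional standard deviation of $f(0)=\alpha_0$ is at least
$$\prod_b\Big(\frac{z_b}{1+z_b}\Big)^{r_b+1}.$$
This is at least $(\rho^2/5)^K$ whenever all $z_b\ge\rho^2/4$. That event is determined by the conditioning, and by $(\ast)$ it has probability at least $0.9$.

The output $\hat\theta$ is fixed by the conditioning. So is $\bar{\mathcal I}$, because the gradient of $f(|x-v|^2)$ vanishes at $x=v$. The target $\theta$ is a fixed number plus $C_0^{-K}\lambda f(0)$, with an additional factor $c_s$ in claim 2. Hence $\mathrm{Err}$ is conditionally Gaussian.

A Gaussian variable exceeds one tenth of its standard deviation in absolute value with probability at least $0.9$. Combining the three steps, with probability at least $0.7$ the instance lies in the required class and the error is as large as claimed. Given the instance, the data are i.i.d. from $F_v$. Averaging over instances proves claims 1 and 2.

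**Step 4: the smoothness limit.** This is the usual bump construction. Take
$$h_\pm(x)=\pm c\rho^s\,\psi\big(16|Ax-v|^2/\rho^2\big).$$
Their $j$th derivatives are bounded by $C_jc\rho^{s-j}$, so they lie in $\mathcal H_s$ for small $c=c(s)$.

Run the procedure on $h=0$. By $(\ast)$, with probability at least $0.9$ all its queries lie outside the support of $h_\pm$. In that case the runs on $h_+$ and $h_-$ give the same output. The targets are $\pm c\rho^s$, and $\bar{\mathcal I}=0$ for both. So for some sign and some $v$, the error is at least $c\rho^s$ with probability at least $0.45$. $\square$

**Proof of Theorem 2.3(ii).** Take $h(x)=\frac12\sin((Ax)_1)$, and compare $v=0$ with $v=e_1/(2\sqrt n)$. The KL divergence between the two samples is at most $1/4$, while the targets differ by at least $cn^{-1/2}$. Le Cam's two-point bound gives risk at least $cn^{-1/2}$.

If $d<200+16\log K$, this already dominates the other term up to a constant, because $\min(K,s/2)>1/2$. Otherwise apply claims 2 and 3 of Proposition B.3. $\square$

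**Proof of necessity in Theorem 3.1.** If (2) fails, then $\delta^{\min(K,s/2)}\ge cn^{-1/2}$ along a subsequence. Along it $d\to\infty$, again because $\min(K,s/2)>1/2$. Claims 2 and 3 with $\mathrm{Err}=\hat\theta-\theta-\bar{\mathcal I}$ rule out efficiency. $\square$

**Proof of the lower bound in Theorem 3.3.** The condition on $K$ gives $(\delta/C_1)^K\ge n^{-1/2}$. It also gives $d\ge\sqrt n$ and $K\le\log n$, so Proposition B.3 applies for large $n$. Claim 1 rules out efficiency. $\square$

### B.5 Verifying the Assumptions in the Examples

**Proof of Proposition 4.1.** *Models 1 and 2.* For $k=1$, Assumption 2.1(a) is the covariance bound. For $k\ge2$, use $|M[Y_1^k]|\le\|Y_1\|^k$, the bound $\|Y_1\|_{2k}\le C\sqrt{kd}$, and $d^{k/2}\le d^{k-1}$.

In both models $\mathbb E\|\bar X_m-\mu\|^2\le d/m$. Part (b) follows from the bounded differences inequality in model 1, and from Gaussian moments in model 2.

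For Assumption 2.2 in model 2, take $F_v=N(v,I_d)$ and let $A$ be the identity. In model 1, take $X=\sum_{i\le d}\varepsilon_ie_i$, where the $e_i$ are orthonormal and the $\varepsilon_i$ are independent signs with means $v_i$. Let $A$ extract these coordinates. Each coordinate contributes at most $v_i^2$ to the KL divergence.

*Model 3.* Put $D=d+1$. For Assumption 2.2, let $Z$ be centered Gaussian with covariance
$$\begin{pmatrix}1&v^\top\\v&I_d\end{pmatrix},$$
and let $A$ extract the off-diagonal column. This covariance has norm at most $3/2$, so the law belongs to the model. The KL divergence is $-\frac12\log(1-|v|^2)\le|v|^2$.

Part (b) follows by integrating the standard bound for sub-Gaussian vectors (Vershynin, 2012, Remark 5.40):
$$\mathbb P\Big(\|\bar X_m-\mu\|>C\sqrt{(D+x)/m}+C(D+x)/m\Big)\le2e^{-x}.$$

For part (a), let $M$ be $k$-linear with norm at most one. We first show that positive semidefinite matrices $S_1,\dots,S_D$ satisfy
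$$\sum_i|M[S_i^k]|\le\Big\|\sum_iS_i\Big\|^k.\tag{8}$$
Let $\varepsilon_{1i}$ be the sign of $M[S_i^k]$, and let $\varepsilon_{\nu i}$, $2\le\nu\le k$, be independent uniform signs. The left side of (8) equals
$$\mathbb E\,M\Big[\sum_i\varepsilon_{1i}\varepsilon_{2i}\cdots\varepsilon_{ki}S_i,\ \sum_i\varepsilon_{2i}S_i,\ \dots,\ \sum_i\varepsilon_{ki}S_i\Big].$$
Every signed sum of the $S_i$ has norm at most $\|\sum_iS_i\|$, which proves (8).

Now suppose that $\tau=\mathbb P(|M[X^k]|>x)$ is positive. Draw $Z_1,\dots,Z_D$ independently from the law of $Z$ conditioned on this event. For a unit vector $e$ we have $\mathbb E\exp(\langle Z_i,e\rangle^2/9)\le2/\tau$, and therefore
$$\mathbb P\Big(\sum_i\langle Z_i,e\rangle^2>9D\log(19/\tau)\Big)\le(2/19)^D.$$
A union bound over a $1/4$-net with at most $9^D$ points shows that, with positive probability,
$$\Big\|\sum_iZ_iZ_i^\top\Big\|\le18D\log(19/\tau).$$
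By (8), $Dx\le(18D\log(19/\tau))^k$. Equivalently,
$$\mathbb P\big(|M[X^k]|>y^kD^{k-1}\big)\le19e^{-y/18}\qquad(y>0).$$
Integrating gives $\|M[X^k]\|_2\le(Ck)^kD^{k-1}$.

Finally, expand $M[(X-\mu)^k]$ into $2^k$ terms. Each is a multilinear form in at most $k$ copies of $X$, of norm at most $9^k$ because $\|\mu\|\le9$. Since $D\le2d$, part (a) follows. $\square$
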